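\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,mathrsfs,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\O}{\mathbb{O}}
\newcommand{\cO}{\mathscr{O}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
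\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\trans}{^{\top}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{\textbf{Sharper Sample Complexity for Reinforcement Learning\\ of Undercomplete POMDPs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An undercomplete POMDP with $S$ states, $A$ actions, $O$ observations and horizon $H$ can be learned from polynomially many episodes if its emission matrices have singular values at least $\alpha$. The best previous bound for finding an $\eps$-optimal policy is $\tlO(H^5S^3A(O+SA)/(\alpha^2\eps^2))$. We reduce this to $\tlO(H^5S^2AO/(\alpha^2\eps^2))$ for all $\eps\le 1/(SA)$, under the same assumption. When the observation space is large, we also remove the factor $A$ and obtain $\tlO(H^5S^2O/(\alpha^2\eps^2))$. We further prove a lower bound of $\tilde\Omega(H^2S\min\{S,A\}O/(\alpha^2\eps^2))$. For large observation spaces and $A\ge S$, this determines the minimax sample complexity up to a factor $H^3$ and logarithms. Our algorithm explores by experimental design on posterior-mean forecasts, and its analysis never pays for the covering number of the model class.
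\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment has two things to learn. It must find out what its observations say about the state, and it must find out how to reach the states that matter. Each task depends on the other. In a general Partially Observable Markov Decision Process (POMDP), solving both takes exponentially many episodes~\cite{kal16}.

Jin, Kakade, Krishnamurthy and Liu~\cite{jkkl20} showed that polynomially many episodes are enough for \emph{undercomplete} POMDPs with well-conditioned emission matrices. Their polynomial has since been reduced considerably, and the best bound we know of is due to Chen, Bai and Mei~\cite{cbm23}. That bound multiplies the number of directions to be explored, about $SA$, by the number of parameters per step, about $SO+S^2A$. Known lower bounds do not justify this product, and they leave even the exponent of $O$ undetermined~\cite{cwxmb23}. This paper takes up the following question.
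\begin{center}
\emph{How many episodes does it really take to learn an undercomplete POMDP?}
\end{center}

\paragraph{Our contributions.}
We work under exactly the assumption of~\cite{jkkl20} and prove three results, summarized in Table~\ref{tab:rates}.

First, we give an algorithm, \emph{OOM-FD}, whose sample complexity improves on~\cite{cbm23} by a factor $S(1+SA/O)$ whenever $\eps\le 1/(SA)$ (Theorem~\ref{thm:main}). The powers of $H$, $1/\alpha$ and $1/\eps$ do not increase. The algorithm ignores the rewards and returns a model that is accurate for every policy.

Second, when $O\ge H^2S^3A^2/\alpha^2$, a variant of the algorithm saves a further factor $A$ (Theorem~\ref{thm:rich}). The number of actions then enters only through logarithms.

Third, we prove a lower bound in which $O$ multiplies $1/(\alpha^2\eps^2)$ linearly (Proposition~\ref{prop:hard}). For $A\ge S$ it matches the second upper bound simultaneously in $S$, $A$, $O$, $\alpha$ and $\eps$, up to logarithms.

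These results are statistical. Like the algorithms of~\cite{jkkl20,cbm23}, ours is not computationally efficient.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{lll}
\toprule
Result & Episodes & Range\\
\midrule
Jin et al.~\cite{jkkl20} & $H^5S^6A^6O^3/(\alpha^8\eps^2)$ & \\
Chen, Bai and Mei~\cite{cbm23} & $H^5S^3A(O+SA)/(\alpha^2\eps^2)$ & \\
Theorem~\ref{thm:main} & $H^5S^2AO/(\alpha^2\eps^2)$ & $\eps\le 1/(SA)$\\
Theorem~\ref{thm:rich} & $H^5S^2O/(\alpha^2\eps^2)$ & $\eps\le 1/(SA)$, $O\ge H^2S^3A^2/\alpha^2$\\
\midrule
Lower bound & $H^2S\min\{S,A\}O/(\alpha^2\eps^2)$ & see Proposition~\ref{prop:hard}\\
\bottomrule
\end{tabular}
\caption{Episodes needed for an $\eps$-optimal policy under Assumption~\ref{as:main}, omitting logarithms. All rates are converted to the convention that each step has reward in $[0,1]$.}
\label{tab:rates}
\end{table}

\subsection{Related work}

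On the hardness side, the exponential lower bounds of~\cite{kal16,jkkl20} use combination locks. Liu et al.~\cite{lcsj22} made the state of the lock weakly visible and showed that polynomial dependence on $1/\alpha$ is needed. Closest to our lower bound is the work of Chen et al.~\cite{cwxmb23}. They assume a left inverse of the emission matrix with $\ell_1\to\ell_1$ norm at most $\Lambda$. Ignoring $H$, and for $O\ge SA$, they place the sample complexity between $SA\sqrt O\Lambda^2/\eps^2$ and $S^2AO\Lambda^2/\eps^2$. Our instances satisfy their condition with $\Lambda=\sqrt S/\alpha$, so Proposition~\ref{prop:hard} shows that the exponent of $O$ in their setting is one. A lower bound linear in $O$, but with no dependence on $\alpha$, is known for POMDPs whose states are disclosed after each episode~\cite{ladz23}.

On the algorithmic side, the moment-based confidence sets of~\cite{jkkl20} were replaced by likelihood-based ones in~\cite{lcsj22}. Subsequent work covered predictive state representations and other general classes~\cite{zusl23,uslks22,lnsj23,cbm23}. The rate of~\cite{cbm23} in Table~\ref{tab:rates} comes from their bound $\tlO(S^2AH^2\log\mathcal N/(\alpha^2\eps^2))$ for total reward in $[0,1]$, where $\log\mathcal N=\tlO(H(S^2A+SO))$. Golowich et al.~\cite{gmr22} learn in quasi-polynomial time from quasi-polynomially many samples. Zhang et al.~\cite{zazj26} recover the parameters from data collected by an ergodic behavior policy, so exploration is not at issue there.

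Several of our tools are classical. Observable operators are due to Jaeger~\cite{j00}, and Lemma~\ref{lem:tele} is a version of the error decompositions in~\cite{hkz12,jkkl20,cbm23}. Passing from Bayesian to worst-case guarantees by the minimax theorem follows~\cite{bdkp15,ls19}. The observation that Bayesian forecasts are calibrated under their own prior goes back to Dawid~\cite{d82}. Our designs are of Kiefer--Wolfowitz type~\cite{kw60}, with high-leverage points downweighted as in~\cite{m76,hzzg22}. Lemma~\ref{lem:sub} uses the potential function of Vovk~\cite{v01} and Azoury and Warmuth~\cite{aw01}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\dagger$ is the Moore--Penrose inverse, and $\e_j$ is a standard basis vector. For a positive semidefinite matrix $\Sigma$, $\tail(\Sigma)$ is the sum of all its eigenvalues except the $S$ largest. The symbol $\lesssim$ hides absolute constants, while $\tlO$ and $\tilde\Omega$ also hide logarithmic factors.

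\subsection{Partially observable Markov decision processes}

We use the model of~\cite{jkkl20}. There are $S$ states, a set $\cA$ of $A$ actions and a set $\cO$ of $O$ observations. A POMDP $\theta$ has an initial distribution $\mu_1$, and column-stochastic matrices $\O_h\in\R^{O\times S}$ and $\T_h(a)\in\R^{S\times S}$. At step $h\in[H]$ the hidden state $s_h$ emits $o_h\sim\O_h(\cdot|s_h)$. The agent collects a known reward $r_h(o_h)\in[0,1]$ and chooses $a_h$, and then $s_{h+1}$ is drawn from column $s_h$ of $\T_h(a_h)$. The vector $\O_h(o|\cdot)\in\R^S$ is row $o$ of $\O_h$. It is convenient to end each episode with one dummy state that emits a fixed observation, so $\T_H(a)=\one\trans$ and $\O_{H+1}=\e_1\in\R^{O\times1}$.

Let $\cT_h=(\cO\times\cA)^h$ be the set of histories of length $h$. A policy $\pi$ chooses an action $a_\pi(\tau,o)$ after history $\tau$ and observation $o$. Policies are deterministic, but a learner may select them at random. We set $\pi(\tau)=1$ if all actions in $\tau$ agree with $\pi$, and $\pi(\tau)=0$ otherwise. The value $V^\pi$ is the expected total reward, and $\pi$ is \emph{$\eps$-optimal} if $V^\pi\ge\max_{\pi'}V^{\pi'}-\eps$.

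Let $P_\theta(\tau)$ and $P_\theta(\tau,o)$ be the probabilities of the listed observations when the listed actions are taken. A \emph{process} $Q$ is a finite mixture of such functions $P_\theta$. We compare processes by
\[
\dist(Q,Q')=\max_\pi\sum_{\tau\in\cT_H}\pi(\tau)\,|Q(\tau)-Q'(\tau)|\le2 .
\]
Values of the same policy under $Q$ and $Q'$ differ by at most $\frac H2\dist(Q,Q')$. Distances between POMDPs, and diameters of sets of POMDPs, always refer to $\dist$.

\subsection{Observable operators and residuals}

For a process $Q$, put $\q(\tau)=(Q(\tau,o))_{o\in\cO}$. When $Q=P_\theta$ we call this vector $\p(\tau)$. For $\tau\in\cT_{h-1}$,
\begin{equation}\label{eq:belief}
\p(\tau)=\O_h\bb(\tau),\quad\text{where}\quad \bb(\emptyset)=\mu_1,\quad \bb(\tau,o,a)=\T_h(a)\diag(\O_h(o|\cdot))\bb(\tau).
\end{equation}
Suppose each $\O_h$ has full column rank. The \emph{residual} of $Q$ with respect to $\theta$ is
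\begin{equation}\label{eq:res}
\rr(\tau,o,a;Q)=\O_{h+1}^\dagger\,\q(\tau,o,a)-\T_h(a)\diag(\O_h(o|\cdot))\,\O_h^\dagger\,\q(\tau).
\end{equation}
It measures how far $Q$ is from obeying the observable operators of $\theta$. It is linear in $Q$, and by~\eqref{eq:belief} it vanishes at $Q=P_\theta$.

\section{Main Results}

We begin with the assumption and a lower bound under it. The algorithm and its guarantee follow.

\subsection{Assumptions}

\begin{assumption}\label{as:main}
$S\le O$, and $\sigma_{\min}(\O_h)\ge\alpha$ for every $h\in[H]$, where $\alpha\in(0,1]$ is known.
\end{assumption}

Nothing is assumed about the transitions or about which states can be reached. Throughout we write $\Lambda=\sqrt S/\alpha$, so that $\|\O_h^\dagger\x\|_1\le\Lambda\|\x\|$ for all $\x$ and all $h\le H+1$.

\begin{proposition}\label{prop:hard}
There are absolute constants $C_1,c_1>0$ with the following property. Put $T=\lceil C_1\log(SAOH/(\alpha\eps))\rceil$ and suppose that
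\[
S\ge4,\quad A\ge2,\quad O\ge\max\{4S,T^2\},\quad H\ge2T,\quad \alpha\le T^{-4},\quad \eps\le H/16 .
\]
If an algorithm uses $K$ episodes and returns an $\eps$-optimal policy with probability at least $2/3$ on every POMDP satisfying Assumption~\ref{as:main}, then
\[
K\ge c_1\,\frac{H^2\,S\min\{S,A\}\,O}{T^7\,\alpha^2\eps^2}.
\]
\end{proposition}

The hard instance is a lock whose correct action at each step is an unknown function of the current observation. Each observation therefore poses its own bandit problem. The only useful feedback is a signal of strength about $\alpha/\sqrt S$, which is the weakest that Assumption~\ref{as:main} allows. The proof is in Appendix~\ref{app:hard}.

\subsection{Algorithm}\label{sec:alg}

The core of our method is a Bayesian procedure, Observable Operator Model with Forecast-based Design (OOM-FD, Algorithm~\ref{alg:fd}). It takes a prior supported on a set of small diameter and returns an estimate whose error is a small fraction of that diameter. Lemma~\ref{lem:reduce} will turn it into a learner that needs no prior.

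\paragraph{Experiments.}
An \emph{experiment} with policy $\pi$ consists of two episodes. The first follows $\pi$, and we denote its histories and observations by $\tau_h$ and $o_h$. For the second we draw $g\in[H]$ uniformly and follow $\pi$, except that the action at step $g$ is uniformly random. Quantities from the second episode carry a tilde.

\paragraph{Blocks.}
We group the moments of a process into \emph{blocks}. A block $c$ is a finite set of \emph{rows}. Each row $i$ has an associated history, and $\pi(i)$ denotes $\pi$ evaluated at that history. The row also has a vector $\y_i$ computed from an experiment, a vector $\z_i(Q)$ and a number $v_i(Q)\ge0$. The last two are linear in $Q$. For every POMDP $\theta$ and policy $\pi$ we require:
\begin{itemize}
\item[(B1)] $\E\,\y_i=\pi(i)\z_i(P_\theta)$ and $\E\|\y_i\|^2=\pi(i)v_i(P_\theta)$.
\item[(B2)] The vectors $\y_i$, $i\in c$, are pairwise orthogonal, at most two are nonzero, and $\sum_{i\in c}\|\y_i\|^2\le2$.
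\item[(B3)] The vectors $\z_i(P_\theta)$, $i\in c$, span a space of dimension at most $S$.
\end{itemize}
By (B1), $v_i=0$ implies $\z_i=0$. We write $\x_i=\z_i/v_i$, with $\x_i=0$ if $v_i=0$.

Let $\cL=\{2^{-j}:0\le j\le\lceil\log_2O\rceil\}$. For each $(h,o,a,t)\in[H]\times\cO\times\cA\times\cL$ there is an \emph{operator block}. Its rows are indexed by $\tau\in\cT_{h-1}$. Row $\tau$ has history $(\tau,o,a)$ and
\begin{gather*}
\y=\pi(\tau,o,a)\,\one[\tau_{h-1}=\tau]\,\big(\one[o_h=o]\,\e_{o_{h+1}},\ \sqrt t\,\e_{o_h}\big),\\
\z=\big(\q(\tau,o,a),\ \sqrt t\,\q(\tau)\big),\qquad v=Q(\tau,o)+t\,Q(\tau).
\end{gather*}
The level $t$ is a guess at the unknown quantity $\|\O_h(o|\cdot)\|^2/S$.

For each $h\in[H]$ there is also a \emph{pair block}. Its rows are again indexed by $\tau\in\cT_{h-1}$. Row $\tau$ has history $\tau$ and
\begin{gather*}
\y=\one[g=h,\ \tilde\tau_{h-1}=\tau]\,\big(\e_{(\tilde o_h,\tilde a_h,\tilde o_{h+1})},\ \e_{\tilde o_h}/A\big),\\
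\z=\tfrac1{HA}\big((\q(\tau,o,a))_{o,a},\ \q(\tau)\big),\qquad v=(1+A^{-2})\,Q(\tau)/H .
\end{gather*}
In both cases (B1) and (B2) follow from the definitions. Property (B3) holds because, by~\eqref{eq:belief}, $\z$ is a fixed linear function of $\bb(\tau)\in\R^S$ when $Q=P_\theta$.

\paragraph{Designs.}
Fix a family $\cC$ of blocks, a process $Q$, a number of rounds $K$ and a cap $B\in(0,\infty]$. Put $d=S|\cC|$. For a distribution $\rho$ over policies, let $\rho(i)=\E_{\pi\sim\rho}\pi(i)$. Given $\rho$ and weights $\omega_i\in[0,1]$, define
\begin{equation}\label{eq:defs}
\begin{aligned}
\Sigma_c&=\sum_{i\in c}\rho(i)v_i\x_i\x_i\trans, &\qquad \lambda&=\frac1K+\frac1d\sum_{c\in\cC}\tail(\Sigma_c),\\
\V_c&=\lambda\I+\sum_{i\in c}\omega_i\rho(i)v_i\x_i\x_i\trans, & \ell_i&=\x_i\trans\V_c^{-1}\x_i\quad(i\in c).
\end{aligned}
\end{equation}
We call $\ell_i$ the \emph{leverage} of row $i$. The pair $(\rho,\omega)$ is a \emph{$B$-design} for $(\cC,Q)$ if $\omega_i=\min\{1,B/\ell_i\}$ for every row (with $B/0=\infty$) and
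\begin{equation}\label{eq:design}
\max_\pi\sum_{c\in\cC}\sum_{i\in c}\pi(i)\,v_i\min\{\ell_i,B\}\le2d .
\end{equation}
Such a design always exists (Lemma~\ref{lem:design}).

The algorithm uses a large \emph{fine} family $\cC$ and a small \emph{coarse} family $\cC_0$. For Theorem~\ref{thm:main} these are the operator blocks and the pair blocks, respectively.

\begin{algorithm}[h]
\caption{Observable Operator Model with Forecast-based Design (OOM-FD)}
\label{alg:fd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a finitely supported prior on $\theta$, families $\cC$ and $\cC_0$, and a number of rounds $K$.
\STATE set $\iota\leftarrow\log(3KAOH)$, $d\leftarrow S|\cC|$ and $B\leftarrow\sqrt{Kd/(H^2\iota)}$.
\FOR{$k=1,\dots,K$}
\STATE compute the forecast $Q_k\leftarrow\E[P_\theta\mid\text{rounds }1,\dots,k-1]$.
\STATE draw a policy from a $B$-design for $(\cC,Q_k)$ and run an experiment with it.
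\STATE draw a policy from an $\infty$-design for $(\cC_0,Q_k)$ and run an experiment with it.
\ENDFOR
\STATE \textbf{Output:} $\bar Q=\frac1K\sum_{k=1}^KQ_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,H]$ and $\delta\in(0,1/2)$ there is an algorithm that uses
\[
\tlO\left(\frac{H^5S^2AO}{\alpha^2\eps^2}\,(1+SA\eps)\log\frac1\delta\right)
\]
episodes and has the following guarantee. On every POMDP $\theta$ satisfying Assumption~\ref{as:main}, with probability at least $1-\delta$ it returns a POMDP $\hat\theta$ with $\dist(P_{\hat\theta},P_\theta)\le\eps/H$. On this event, every optimal policy of $\hat\theta$ is $\eps$-optimal for $\theta$, whatever the reward functions are.
\end{theorem}

This is a worst-case guarantee, as the prior is only a device in the construction. The factor $1+SA\eps$ contributes a term of order $1/\eps$, which is dominated once $\eps\le1/(SA)$. Up to logarithms, the bound is already at least as good as that of~\cite{cbm23} for $\eps\le1/A$. For larger $\eps$ the earlier bound can be better.

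\section{Results for POMDPs with Many Observations}

The product $AO$ in Theorem~\ref{thm:main} counts the observable operators at one step. These operators are not independent. Once the transitions and the frequent observations are understood, a rare observation $o$ adds only the $S$ numbers $\O_h(o|\cdot)$, and these are shared by all actions. A fine family with one block per observation and level, in place of one per observation, action and level, exploits this.

\begin{theorem}\label{thm:rich}
Theorem~\ref{thm:main} remains true with the number of episodes replaced by
\[
\tlO\left(\frac{H^5S^2}{\alpha^2\eps^2}\Big(O+\frac{H^2S^3A^2}{\alpha^2}\Big)(1+SA\eps)\log\frac1\delta\right).
\]
\end{theorem}

The blocks and the proof are in Appendix~\ref{app:rich}. Together with Proposition~\ref{prop:hard}, the theorem gives matching bounds.

\begin{corollary}
Suppose that the conditions of Proposition~\ref{prop:hard} hold, and that $A\ge S$, $O\ge H^2S^3A^2/\alpha^2$ and $\eps\le1/(SA)$. Then the minimax number of episodes for finding an $\eps$-optimal policy with probability $2/3$ lies between $\tilde\Omega(H^2S^2O/(\alpha^2\eps^2))$ and $\tlO(H^5S^2O/(\alpha^2\eps^2))$.
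\end{corollary}

\section{Analysis Overview}

This section states the lemmas behind both upper bounds. Their proofs are in Appendices~\ref{app:analysis} and~\ref{app:aux}.

\subsection{Bounding worst-case error by Bayesian error}

For $D\ge1$ and $\eta\in(0,2]$, let $K_D(\eta)$ be the least positive integer $K$ with
\begin{equation}\label{eq:K}
K\ge C_0\,\iota^2\,\frac{H^3S^2D}{\alpha^2\eta^2}\,(1+HSA\eta),\qquad \iota=\log(3KAOH),
\end{equation}
where $C_0$ is a large absolute constant. We say that $(\cC,\cC_0)$ \emph{has cost $D$} if the following holds for every $\eta\in(0,2]$. For every prior on a finite set of POMDPs that satisfy Assumption~\ref{as:main} and have diameter at most $\eta$, Algorithm~\ref{alg:fd} with $K=K_D(\eta)$ achieves $\E\dist(\bar Q,P_\theta)\le\eta/32$.

\begin{lemma}\label{lem:reduce}
If some pair of families has cost $D$, then the guarantee of Theorem~\ref{thm:main} can be achieved with $\tlO\big(H^5S^2D(1+SA\eps)\log(1/\delta)/(\alpha^2\eps^2)\big)$ episodes.
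\end{lemma}

The proof uses the minimax theorem to remove the prior, and then repeatedly halves the diameter of a set of candidates. It remains to attain the costs $D=AO$ and $D=O+H^2S^3A^2/\alpha^2$. For this purpose we fix a prior of diameter at most $\eta$, and all expectations include the draw of $\theta$.

\subsection{Bounding error in density estimation by residuals}

\begin{lemma}\label{lem:tele}
For every process $Q$ and every $\theta$ satisfying Assumption~\ref{as:main},
\[
\dist(Q,P_\theta)\le\Lambda\|\q(\emptyset)-\p(\emptyset)\|+\max_\pi\sum_{h=1}^H\sum_{\tau\in\cT_h}\pi(\tau)\,\|\rr(\tau;Q)\|_1 .
\]
\end{lemma}

The lemma uses only the operators of the true model, so it applies to the mixture $\bar Q$. To connect residuals with blocks, let $\Pi_c$ be the orthogonal projection onto the span in (B3), and let $\Pi_c^\perp=\I-\Pi_c$. These projections depend on $\theta$.

\begin{fact}\label{fact:proj}
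Let $N$ be a seminorm with $N(\z)\le\kappa\|\z\|$ for all $\z$, and $N(\z_i(P_\theta))=0$ for all $i\in c$. Then $N(\z)=N(\Pi_c^\perp\z)\le\kappa\|\Pi_c^\perp\z\|$.
\end{fact}

\subsection{Bounding residuals by the OOM-FD algorithm}

We add a subscript $k$ to quantities computed from $Q_k$ and from the designs of round $k$. A forecast is a mixture of POMDPs, so its vectors $\z_{k,i}$ need not have rank $S$. The next lemma shows that they nevertheless stay close to the true subspace. The bound depends on neither the ambient dimension nor the size of the model class.

\begin{lemma}\label{lem:sub}
For every block $c\in\cC\cup\cC_0$, we have $\E\sum_{k=1}^K\tr(\Pi_c^\perp\Sigma_{k,c})\le4S+2S\log(1+K)$.
\end{lemma}

This controls the forecasts under the policies that are played. The coarse design extends the control to all policies, at a polynomial loss that does not involve $O$.

\begin{lemma}\label{lem:coarse}
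Let $W_k=\max_\pi\sum_{c\in\cC_0}\sum_{i\in c}\pi(i)v_{k,i}\|\Pi_c^\perp\x_{k,i}\|^2$. Then $\E\frac1K\sum_k\sqrt{W_k}\lesssim S|\cC_0|\sqrt{\iota/K}$. Moreover, for every $k$, every $\pi$ and all numbers $n_i\ge0$,
\begin{equation}\label{eq:cs}
\sum_{c\in\cC_0}\sum_{i\in c}\pi(i)\sqrt{n_i}\,\|\Pi_c^\perp\z_{k,i}\|\le\Big(W_k\sum_{c\in\cC_0}\sum_{i\in c}\pi(i)\,n_iv_{k,i}\Big)^{1/2}.
\end{equation}
\end{lemma}

The fine design avoids this loss on almost all rows. Call a row $i$ of a fine block \emph{regular in round $k$} if $v_{k,i}\le2v_{1,i}$ and $\ell_{k,i}\le B$, and let $\mathcal R_i$ be the set of such rounds. Call a subfamily $\cC(\theta)\subseteq\cC$ \emph{admissible} if, for all $\pi$, $Q$ and $Q'$,
\begin{equation}\label{eq:adm}
\sum_{c\in\cC(\theta)}\sum_{i\in c}\pi(i)v_i(Q)\le5H,\qquad
\sum_{c\in\cC(\theta)}\sum_{i\in c}\pi(i)|v_i(Q)-v_i(Q')|\le5H\dist(Q,Q').
\end{equation}
The subfamily is used only in the analysis, and it may depend on $\theta$.

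\begin{lemma}\label{lem:fine}
Let $\cC(\theta)$ be admissible for every $\theta$, and let $\Delta=d/B=H\sqrt{d\iota/K}$. Then:
\begin{itemize}
\item[(a)] $\displaystyle\E\max_\pi\sum_{c\in\cC(\theta)}\sum_{i\in c}\pi(i)\Big\|\Pi_c^\perp\frac1K\sum_{k\in\mathcal R_i}\z_{k,i}\Big\|\lesssim\Delta$.
\item[(b)] For every $k$ and $\pi$, $\displaystyle\sum_{c\in\cC(\theta)}\sum_{i\in c}\pi(i)\,v_{k,i}\,\one[k\notin\mathcal R_i]\le10H\eta+2\Delta$.
\end{itemize}
\end{lemma}

Part (a) is the source of the improvement. Up to a small error, the design expresses $\z_{k,i}$ as the conditional mean, given the past, of a statistic of round $k$. Given the past \emph{and $\theta$}, the same statistic has its mean in the true subspace. Summed over rounds, the two means differ only by martingale noise. The required union bound is over rows, which costs $\tlO(H)$, whereas a union bound over models costs $\tlO(H(SO+S^2A))$. By part (b), the remaining rows have so little mass that Lemma~\ref{lem:coarse} suffices for them.

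\section{Conclusion}

We improved the sample complexity of learning undercomplete POMDPs. For large observation spaces, small $\eps$ and $A\ge S$, we determined it up to a factor $H^3$ and logarithms. We do not know the right power of $H$, and the bounds do not match when $A$ is much smaller than $S$ or when $O$ is small. It is also open whether the factor $1+SA\eps$ can be removed, and whether these rates have a counterpart for regret.

\appendix

\section{Notation}

\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$\cF_k$ & $\sigma$-algebra of the learner's random draws and data in rounds $1,\dots,k$\\
$\cF_k^\theta$ & $\sigma$-algebra generated by $\cF_k$ and $\theta$\\
$\z_{k,i},\ v_{k,i},\ \x_{k,i}$ & $\z_i(Q_k)$, $v_i(Q_k)$ and their ratio\\
$\rho_k,\ \omega_{k,i},\ \Sigma_{k,c},\ \lambda_k,\ \V_{k,c},\ \ell_{k,i}$ & the round-$k$ design and the quantities in~\eqref{eq:defs}\\
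$\y_{k,i}$ & the vector $\y_i$ in the round-$k$ experiment\\
$\Lambda,\ \iota,\ \Delta$ & $\sqrt S/\alpha$, \ $\log(3KAOH)$, \ $H\sqrt{d\iota/K}$\\
\bottomrule
\end{tabular}
\end{center}

The design and the experiment are always those of the family under discussion. The forecast and the designs of round $k$ are $\cF_{k-1}$-measurable. By (B1), linearity and $Q_k=\E[P_\theta|\cF_{k-1}]$,
\begin{equation}\label{eq:means}
\begin{gathered}
\E[\y_{k,i}|\cF_{k-1}]=\rho_k(i)\z_{k,i},\qquad \E[\|\y_{k,i}\|^2|\cF_{k-1}]=\rho_k(i)v_{k,i},\\
\Pi_c^\perp\,\E[\y_{k,i}|\cF_{k-1}^\theta]=0\qquad(i\in c).
\end{gathered}
\end{equation}

\section{Proof of the Hardness Result}\label{app:hard}

We prove Proposition~\ref{prop:hard}. By taking $C_1$ large we may assume that $T$ exceeds any given absolute constant. Set
\[
A'=\min\{A,\lfloor S/2\rfloor\},\quad m=A'\Big\lfloor\frac S{2A'}\Big\rfloor,\quad n=O-S-2,\quad
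\beta=\frac1{4T},\quad\gamma=\frac{16T^2\alpha}{\sqrt m},\quad p=\frac{8\eps}H .
\]
The hypotheses give $A'\ge2$, $S/4\le m\le S/2$, $n\ge O/2\ge A'$, $m\gamma^2\le1$, $T\gamma\le1/2$ and $p\le1/2$. Fix a map $\phi:[m]\to[A']$ whose fibers all have size $m/A'$.

\paragraph{The instances.}
An instance is indexed by maps $f_1,\dots,f_T:[n]\to[A']$. We draw all their values independently and uniformly.
\begin{enumerate}
\item \textsc{States.} There are $2m$ states $(\zeta,j)$, with a flag $\zeta\in\{0,1\}$ and an index $j\in[m]$. The other $S-2m$ states are unreachable, and each emits its own private observation.
\item \textsc{Observations.} The remaining observations are $n$ \emph{contexts}, $2m$ \emph{tags} $(\zeta',j')$ and two \emph{bits} $\pm1$. At a step $h\le T$, given the flag $\zeta$, the pair $(o,j)$ has the following law $\Gamma_h(o,j|\zeta)$.
\begin{itemize}
\item With probability $1-2\beta$, $o$ is a uniform context and $j$ is uniform on $\phi^{-1}(f_h(o))$.
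\item With probability $\beta$, $o=(\zeta',j')$ is a uniform tag. Then $j=j'$ if $\zeta'=\zeta$, and otherwise $j$ is uniform.
\item With probability $\beta$, $o=\pm1$ with probabilities $(1\pm\zeta\gamma)/2$, and $j$ is uniform.
\end{itemize}
The marginal law $w_h$ of $j$ is positive and does not depend on $\zeta$. We define $\O_h(o|\zeta,j)=\Gamma_h(o,j|\zeta)/w_h(j)$.
\item \textsc{Transitions.} The first flag $\zeta_1$ equals $1$ with probability $p$. For $h\le T$, the index $j_h$ is drawn afresh from $w_h$, and $\zeta_{h+1}=\zeta_h\one[a_h=\phi(j_h)]$.
\item \textsc{Rewards.} From step $T+1$ on, the state stays at $(\zeta_{T+1},1)$, and each state $(\zeta,j)$ emits the tag $(\zeta,j)$. At these steps the tag $(1,1)$ has reward $1$. All other rewards are zero.
\end{enumerate}

\paragraph{Assumption~\ref{as:main} holds with probability at least $0.99$.}
Each $|f_h^{-1}(a)|$ is binomial with mean $n/A'\ge1$. By the Chernoff bound it exceeds $Tn/A'$ with probability at most $2^{-T}$. So with probability at least $1-TA'2^{-T}\ge0.99$ none of them does, and then $w_h(j)\le T/m$ for all $h$ and $j$.

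View $\Gamma_h$ as a matrix with rows $o$ and columns $(\zeta,j)$. Let $\x=(\x_0,\x_1)\in\R^m\times\R^m$, let $\bar x_\zeta$ be the mean entry of $\x_\zeta$, and let $\x^\perp$ be $\x$ with these two means subtracted. The entry of $\Gamma_h\x$ at the tag $(\zeta,j)$ is $\frac\beta{2m}(\x_\zeta(j)+\bar x_{1-\zeta})$. Its entries at the bits are $\frac\beta2(\bar x_0+\bar x_1\pm\gamma\bar x_1)$. Therefore
\[
\|\Gamma_h\x\|^2\ge\Big(\frac\beta{2m}\Big)^2\Big(\|\x^\perp\|^2+2m(\bar x_0+\bar x_1)^2+2m^2\gamma^2\bar x_1^2\Big).
\]
On the other hand, $\|\x\|^2\le\|\x^\perp\|^2+2m(\bar x_0+\bar x_1)^2+3m\bar x_1^2$. Since $m\gamma^2\le1$, we get $\sigma_{\min}(\Gamma_h)\ge\beta\gamma/(4\sqrt m)$. Dividing the columns by $w_h(j)\le T/m$ gives a smallest singular value of at least $\beta\gamma\sqrt m/(4T)=\alpha$. The unreachable states and the steps after $T$ contribute only singular values equal to $1$.

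\paragraph{A good policy must know some $f_h$.}
Call $\pi$ \emph{informed} if there are $h\le T$ and $\tau\in\cT_{h-1}$ such that $a_\pi(\tau,o)=f_h(o)$ for more than $0.9n$ contexts $o$. Under an uninformed policy, a flag equal to $1$ survives each step with conditional probability at most $0.9+2\beta\le0.95$. Such a policy has value at most $Hp\cdot0.95^T<\eps$. The policy that plays $f_h(o)$ on contexts has value at least $(H-T)p(1-2\beta)^T\ge Hp/4=2\eps$. Hence every $\eps$-optimal policy is informed.

Put $u=\lfloor10^{-6}/(T^3p^2\gamma^2)\rfloor$. We have $u\ge1$ because $T^3\gamma^2\le256/T$. Suppose that
\begin{equation}\label{eq:fewK}
K\le unA'/20 .
\end{equation}
Then $K+1\le(SAOH/(\alpha\eps))^3\le e^{3T/C_1}$. We will show that the output is informed with probability at most $0.2$. This is a contradiction, because the algorithm succeeds with probability at least $0.99\cdot2/3$. So~\eqref{eq:fewK} fails, which is the claimed bound.

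\paragraph{Two modified environments.}
In \emph{environment I}, the first $T$ steps are unchanged, but afterwards the learner always sees the tag $(0,1)$. Say that a pair $(h,o)$, with $o$ a context, is \emph{discovered} once $(o_h,a_h)=(o,f_h(o))$ has occurred in $u$ completed episodes. \emph{Environment II} is like environment I, except that an undiscovered context sets the flag to $0$ whatever the action.

Let $\mathcal E$ be the event that one of the $K$ policies played, or the output, is informed. Let $\Pr_{\rm I}$ and $\Pr_{\rm II}$ be the joint laws of the maps $f_h$, the learner's random seed and the data in the two environments.

\paragraph{$\mathcal E$ is very unlikely in environment II.}
The data in environment II can be simulated with access to the maps only through queries of the form ``is $f_h(o)=a$?'', with $a\in[A']$. Such a query is made when $(o_h,a_h)=(o,a)$ has occurred in $u$ episodes. There are at most $K/u\le nA'/20$ queries about each $f_h$.

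Fix one of the $K+1$ policies, a step $h\le T$ and a history $\tau\in\cT_{h-1}$. Condition on all randomness other than $f_h$. We obtain a deterministic procedure that makes at most $nA'/20$ queries about $f_h$ and then guesses $a_\pi(\tau,o)$ for each context $o$. Extend it by querying first the guesses, and then all other pairs in $[n]\times[A']$, never repeating a query.

Let $R_o\in\{0,\dots,A'-1\}$ be the number of negative answers about $o$ before the positive one. The vector $(R_o)_o$ determines all answers, and hence determines $f_h$. So $f_h\mapsto(R_o)_o$ is a bijection, and the $R_o$ are independent and uniform. Each is at least $A'/4$ with probability at least $1/2$. By Hoeffding's inequality, with probability at least $1-e^{-n/50}$ there are at least $0.4n$ contexts with $R_o\ge A'/4$.

If the guess at $o$ is correct, then the original procedure made at least $R_o$ queries about $o$. On the event just described, $0.9n$ correct guesses would therefore require $0.3n\cdot A'/4>nA'/20$ queries. A union bound gives
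\[
\Pr_{\rm II}(\mathcal E)\le(K+1)\,T\,(OA)^T e^{-n/50}\le e^{-n/100},
\]
where we used $n\ge T^2/2$ and $\log(OA)\le T/C_1$.

\paragraph{The two environments are close.}
Condition on the maps, the seed and the earlier episodes. This fixes the current policy and the discovered pairs. Let $\nu$ be the law of $o_{1:T}$ when the flag is always $0$. In either environment, a sequence $o_{1:T}$ has probability $\nu(o_{1:T})(1-p+pL)$, where
\[
L=\E\prod_{h\le T:\ o_h\text{ is a bit}}(1+\zeta_h\gamma\,o_h)\ \in\ [1-2T\gamma,\,1+2T\gamma].
\]
Here the expectation is over the flag chain started at $\zeta_1=1$, whose steps follow the conditional law of $\zeta_{h+1}$ given $(\zeta_h,o_h,a_h)$.

Call a sequence a \emph{hit} if it contains an undiscovered context answered with the correct action. On all other sequences the two flag chains coincide, and so do the two probabilities. On a hit, the probabilities differ by at most $4pT\gamma\,\nu(o_{1:T})$, and both are at least $\nu(o_{1:T})/2$. The $\chi^2$ divergence, and hence the KL divergence, of this episode is thus at most $64(pT\gamma)^2$ times the probability of a hit in environment I.

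At most $Tnu$ episodes can be hits. By the chain rule,
\[
\mathrm{KL}(\Pr_{\rm I}\|\Pr_{\rm II})\le64(pT\gamma)^2\,Tnu\le10^{-4}n .
\]
The data processing inequality now gives
\[
\Pr_{\rm I}(\mathcal E)\le\frac{\mathrm{KL}(\Pr_{\rm I}\|\Pr_{\rm II})+\log2}{\log(1/\Pr_{\rm II}(\mathcal E))}\le0.1 .
\]

\paragraph{Back to the POMDP.}
Couple the real run with environment I so that they agree until the first episode with $\zeta_{T+1}=1$. In environment I, the probability that this happens under an uninformed policy in some episode is at most $K\cdot0.95^T\le0.1$. Outside this event and $\mathcal E$, the two runs agree and the output is uninformed. So the real output is informed with probability at most $0.2$. \qed

\section{Analysis of OOM-FD}\label{app:analysis}

\subsection{Bounding the error in belief states}

\begin{proof}[Proof of Lemma~\ref{lem:tele}]
For $\tau\in\cT_{h-1}$ and $h\le H+1$, put $\w(\tau)=\O_h^\dagger(\q(\tau)-\p(\tau))$. Since the residual of $P_\theta$ vanishes,
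\[
\w(\tau,o,a)=\T_h(a)\diag(\O_h(o|\cdot))\,\w(\tau)+\rr(\tau,o,a;Q).
\]
A policy selects one action for each $o$, and both $\T_h(a)$ and $\O_h$ are column-stochastic. Hence
\[
\sum_{\tau\in\cT_h}\pi(\tau)\|\w(\tau)\|_1\le\sum_{\tau\in\cT_{h-1}}\pi(\tau)\|\w(\tau)\|_1+\sum_{\tau\in\cT_h}\pi(\tau)\|\rr(\tau;Q)\|_1 .
\]
Sum over $h\in[H]$. For $\tau\in\cT_H$, the dummy step gives $\w(\tau)=Q(\tau)-P_\theta(\tau)$. Finally, $\|\w(\emptyset)\|_1\le\Lambda\|\q(\emptyset)-\p(\emptyset)\|$.
\end{proof}

\subsection{Forecasts stay near the true subspaces}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
We drop the subscript $c$. Put
\[
\mat Y_k=\sum_{i\in c}\y_{k,i}\x_{k,i}\trans,\qquad \mat C_k=\sum_{j\le k}\mat Y_j,\qquad \mat U_k=2\I+\sum_{j\le k}\Sigma_j,\qquad\Sigma=\sum_{k\le K}\Sigma_k .
\]
By~\eqref{eq:means}, $\E[\mat Y_k|\cF_{k-1}]=\Sigma_k$ and $\E[\Pi^\perp\mat Y_k|\cF^\theta_{k-1}]=0$. It follows that $\E\tr(\Pi\mat C_K)=\E\tr\mat C_K=\E\tr\Sigma$. Consider the potential
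\[
\Phi(\mat C,\mat U)=\tr(\mat C\mat U^{-1}\mat C\trans)=\max_{\mat M}\ \big\{2\tr(\mat M\trans\mat C)-\tr(\mat M\mat U\mat M\trans)\big\}.
\]

\emph{Upper bound.} The matrix $\mat U_k$ is $\cF_{k-1}$-measurable. By the orthogonality in (B2) and by~\eqref{eq:means}, $\E[\Phi(\mat Y_k,\mat U_k)|\cF_{k-1}]=\tr(\mat U_k^{-1}\Sigma_k)$. Bounding a variance by a second moment, we get
\begin{align*}
\E[\Phi(\mat C_k,\mat U_k)|\cF_{k-1}]&\le\Phi(\mat C_{k-1}+\Sigma_k,\mat U_{k-1}+\Sigma_k)+\tr(\mat U_k^{-1}\Sigma_k)\\
&\le\Phi(\mat C_{k-1},\mat U_{k-1})+\tr\Sigma_k+\log\det\mat U_k-\log\det\mat U_{k-1}.
\end{align*}
The second line uses $2\tr(\mat M\trans\Sigma_k)-\tr(\mat M\Sigma_k\mat M\trans)\le\tr\Sigma_k$ and the concavity of $\log\det$. Summing over $k$,
\[
\E\,\Phi(\mat C_K,\mat U_K)\le\E\tr\Sigma+\E\log\det(\I+\Sigma/2).
\]

\emph{Lower bound.} Choosing $\mat M=\Pi$, which has rank at most $S$, gives
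\[
\E\,\Phi(\mat C_K,\mat U_K)\ge2\,\E\tr\Sigma-\E\tr(\Pi\Sigma)-2S=\E\tr\Sigma+\E\tr(\Pi^\perp\Sigma)-2S .
\]

Together these show that $\E\tr(\Pi^\perp\Sigma)\le2S+\E\log\det(\I+\Sigma/2)$. By~\eqref{eq:means} and Cauchy--Schwarz, $\rho_k(i)v_{k,i}\|\x_{k,i}\|^2\le\Pr(\y_{k,i}\ne0|\cF_{k-1})$, so (B2) gives $\tr\Sigma_k\le2$. Hadamard's inequality, in an orthonormal basis that diagonalizes $\Pi$, then yields
\[
\log\det(\I+\Sigma/2)\le S\log(1+K)+\tfrac12\tr(\Pi^\perp\Sigma).
\]
Rearranging proves the lemma.
\end{proof}

Since $\Pi_c$ has rank at most $S$, we have $\tail(\Sigma_{k,c})\le\tr(\Pi_c^\perp\Sigma_{k,c})$. So for either family, Lemma~\ref{lem:sub} and~\eqref{eq:defs} give
\begin{equation}\label{eq:lambda}
\E\sum_{k=1}^K\lambda_k\lesssim\iota .
\end{equation}

\subsection{Properties of the two designs}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $d_0=S|\cC_0|$ and $\epsilon_k=\sum_{c\in\cC_0}\tr(\Pi_c^\perp\Sigma_{k,c})$. For $i\in c$,
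\[
\|\Pi_c^\perp\x_{k,i}\|^2\le\|\Pi_c^\perp\V_{k,c}\Pi_c^\perp\|\,\ell_{k,i}\le(\lambda_k+\epsilon_k)\,\ell_{k,i}.
\]
By~\eqref{eq:design} with $B=\infty$, we get $W_k\le2d_0(\lambda_k+\epsilon_k)$. Lemma~\ref{lem:sub} and~\eqref{eq:lambda} give $\E\sum_kW_k\lesssim d_0^2\iota$, and the first claim follows from Jensen's inequality. Inequality~\eqref{eq:cs} is Cauchy--Schwarz, using $\z_{k,i}=v_{k,i}\x_{k,i}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
(a) Fix a row $i$ of a block $c\in\cC$. If $v_{1,i}=0$, then $\z_{k,i}=0$ for all $k\in\mathcal R_i$ and the row contributes nothing. Otherwise define
\[
\f_{k,i}=\one[k\in\mathcal R_i]\sum_{j\in c}\omega_{k,j}\,\big(\x_{k,j}\trans\V_{k,c}^{-1}\z_{k,i}\big)\,\y_{k,j}.
\]
The indicator and the coefficients are $\cF_{k-1}$-measurable. Let $k\in\mathcal R_i$. By~\eqref{eq:means} and~\eqref{eq:defs},
\begin{equation}\label{eq:twomeans}
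\E[\f_{k,i}|\cF_{k-1}]=\z_{k,i}-\lambda_k\V_{k,c}^{-1}\z_{k,i},\qquad\Pi_c^\perp\,\E[\f_{k,i}|\cF^\theta_{k-1}]=0 .
\end{equation}
Since $\V_{k,c}\succeq\lambda_k\I$, we have $\|\lambda_k\V_{k,c}^{-1}\z_{k,i}\|\le v_{k,i}\sqrt{\lambda_k\ell_{k,i}}$.

Next we bound the size of $\f_{k,i}$. Because $\omega_{k,j}\sqrt{\ell_{k,j}}\le\sqrt B$, each coefficient is at most $\sqrt B\,v_{k,i}\sqrt{\ell_{k,i}}\le2Bv_{1,i}$ in absolute value. So (B2) gives $\|\f_{k,i}\|\le3Bv_{1,i}$. By orthogonality and $\omega_{k,j}^2\le\omega_{k,j}$,
\[
\E[\|\f_{k,i}\|^2|\cF_{k-1}]\le\z_{k,i}\trans\V_{k,c}^{-1}\z_{k,i}=v_{k,i}^2\ell_{k,i}\le2v_{1,i}v_{k,i}\ell_{k,i}.
\]

Apply Lemma~\ref{lem:conc} to $(\f_{k,i})_k$ with the nonrandom bound $b=3Bv_{1,i}$. Let $\Xi$ be the least $\xi\ge1$ for which its conclusion holds for all these rows at once. If $R$ is the total number of rows in $\cC$, then $\Pr(\Xi>\xi)\le4Re^{-\xi}$ for $\xi\ge1$. Both fine families in this paper have $R\le H|\cL|(OA)^{H+1}$, so $\E\,\Xi\lesssim H\iota$. Applying $\Pi_c^\perp$ and using~\eqref{eq:twomeans}, we obtain for every row
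\[
\Big\|\Pi_c^\perp\sum_{k\in\mathcal R_i}\z_{k,i}\Big\|\le48\,\Xi Bv_{1,i}+\frac6B\sum_{k\in\mathcal R_i}v_{k,i}\ell_{k,i}+\sum_{k\in\mathcal R_i}v_{k,i}\sqrt{\lambda_k\ell_{k,i}} .
\]
Multiply by $\pi(i)$ and sum over the rows of $\cC(\theta)$. In regular rounds $\ell_{k,i}=\min\{\ell_{k,i},B\}$. By~\eqref{eq:adm}, \eqref{eq:design} and Cauchy--Schwarz, for every $\pi$ the sum is at most
\[
240\,\Xi BH+\frac{12Kd}B+\sum_{k=1}^K\sqrt{10Hd\lambda_k}.
\]
By the choice of $B$ and by~\eqref{eq:lambda}, each of the three terms has expectation $\lesssim K\Delta$.

(b) Both $Q_k$ and $Q_1$ are mixtures over the support of the prior, so $\dist(Q_k,Q_1)\le\eta$. If $v_{k,i}>2v_{1,i}$, then $v_{k,i}\le2|v_{k,i}-v_{1,i}|$. By~\eqref{eq:adm}, such rows contribute at most $10H\eta$. By~\eqref{eq:design}, rows with $\ell_{k,i}>B$ contribute at most $2d/B=2\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

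Let $\cC$ be the operator blocks and $\cC_0$ the pair blocks. By Lemma~\ref{lem:reduce} it suffices to show that this pair has cost $D=AO$. We have $d=SHAO|\cL|\lesssim HSD\iota$, so
\begin{equation}\label{eq:Delta}
\Delta\lesssim\iota\sqrt{H^3SD/K}.
\end{equation}
For large $C_0$, \eqref{eq:K} implies $\Delta\le\eta$. The bound in Lemma~\ref{lem:fine}(b) is then at most $12H\eta$.

We apply Lemma~\ref{lem:tele} to $\bar Q$. By linearity, $\rr(\cdot\,;\bar Q)=\frac1K\sum_k\rr(\cdot\,;Q_k)$.

\paragraph{The initial term.}
Consider $\e_{o_1}$ in the first episode of round $k$. Its mean is $\q_k(\emptyset)$ given $\cF_{k-1}$, and it is $\p(\emptyset)$ given $\cF_{k-1}^\theta$. Orthogonality of martingale increments, used once in each filtration, gives $\E\|\bar\q(\emptyset)-\p(\emptyset)\|\le2/\sqrt K$.

\paragraph{The admissible subfamily.}
Let $t_{h,o}$ be the least element of $\cL$ that is at least $\max\{\|\O_h(o|\cdot)\|^2/S,\,1/O\}$. Since $\|\O_h\|_F^2\le S$, we have $\sum_ot_{h,o}\le4$. Let $\cC(\theta)$ consist of the blocks $(h,o,a,t_{h,o})$.

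A policy selects one action for each $(\tau,o)$. Hence step $h$ contributes $1+\sum_ot_{h,o}\le5$ to the first sum in~\eqref{eq:adm}. Passing to a prefix of the trajectory does not increase $\ell_1$ distance, so step $h$ contributes at most $5\dist(Q,Q')$ to the second sum. Thus $\cC(\theta)$ is admissible.

Each triple $(\tau,o,a)$ now corresponds to exactly one row of $\cC(\theta)$. We split its residual into the sum over regular rounds and the sum over the other rounds.

\paragraph{Regular rounds.}
Within a selected block, the residual~\eqref{eq:res} is a fixed linear function of $\z=(\z',\z'')$. Its $\ell_1$ norm is at most
\[
\Lambda\|\z'\|+\frac{\|\O_h(o|\cdot)\|}{\alpha\sqrt{t_{h,o}}}\|\z''\|\le\sqrt2\,\Lambda\|\z\| .
\]
By Fact~\ref{fact:proj} and Lemma~\ref{lem:fine}(a), the regular rounds contribute $\lesssim\Lambda\Delta$ to $\E\dist(\bar Q,P_\theta)$.

\paragraph{Irregular rounds.}
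Fix $k$, $\pi$ and $\tau\in\cT_{h-1}$ with $\pi(\tau)=1$, and write $a(o)=a_\pi(\tau,o)$. Let $\cU_\tau$ be the set of $o$ for which the row of $(\tau,o,a(o))$ is irregular in round $k$. We have $\sum_{o\in\cU_\tau}\|\O_h(o|\cdot)\|\le\sqrt{S|\cU_\tau|}$. So for arbitrary vectors $\q$ in~\eqref{eq:res},
\[
\sum_{o\in\cU_\tau}\|\rr(\tau,o,a(o))\|_1\le\Lambda\sqrt{|\cU_\tau|}\,\Big(\|(\q(\tau,o,a))_{o,a}\|+\|\q(\tau)\|\Big)\le\sqrt2\,\Lambda HA\sqrt{|\cU_\tau|}\,\|\z\|,
\]
where $\z$ is the vector of row $\tau$ in the pair block $c$ of step $h$. The left side is a seminorm in $\z$ that vanishes on all true rows of $c$. By Fact~\ref{fact:proj}, we may replace $\|\z\|$ with $\|\Pi_c^\perp\z\|$.

Every selected operator row indexed by $\tau$ has $v_{k,i}\ge Q_k(\tau)/O$. Lemma~\ref{lem:fine}(b) therefore gives
\[
\sum_{h}\sum_{\tau\in\cT_{h-1}}\pi(\tau)\,|\cU_\tau|\,Q_k(\tau)\le12HO\eta .
\]
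The pair row $\tau$ has $v_{k,i}\le2Q_k(\tau)/H$. By~\eqref{eq:cs} with $n_i=|\cU_\tau|$, the irregular residuals of round $k$ sum to $\lesssim\Lambda HA\sqrt{O\eta W_k}$, for every $\pi$. By Lemma~\ref{lem:coarse}, the expected average of this over $k$ is $\lesssim\Lambda H^2SA\sqrt{O\eta\iota/K}$.

\paragraph{Summing up.}
The three contributions give
\[
\E\dist(\bar Q,P_\theta)\lesssim\frac\Lambda{\sqrt K}+\Lambda\Delta+\Lambda H^2SA\sqrt{\frac{O\eta\iota}K}\lesssim\iota\sqrt{\frac{H^3S^2AO\,(1+HSA\eta)}{\alpha^2K}} .
\]
By~\eqref{eq:K}, this is at most $\eta/32$ when $C_0$ is large. \qed

\section{Learning POMDPs with Many Observations}\label{app:rich}

We prove Theorem~\ref{thm:rich} by attaining the cost $D=O+H^2S^3A^2/\alpha^2$. If $O<HA$, then $AO\le D$ and Theorem~\ref{thm:main} already gives the claim. So assume $O\ge HA$.

\paragraph{The blocks.}
For $\tau\in\cT_{h-1}$, let $\mat Z_a=\mat Z_a(\tau)$ be the $O\times O$ matrix with entries $Q(\tau,o,a,o')$. Its row $o$ is $\q(\tau,o,a)\trans$. Denote its column $o'$ by $\uu=\uu(\tau,a,o')$. When $Q=P_\theta$, \eqref{eq:belief} gives
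\begin{equation}\label{eq:Z}
\mat Z_a=\O_h\diag(\bb(\tau))\,\T_h(a)\trans\O_{h+1}\trans .
\end{equation}
In particular, every true $\uu$ lies in the column space of $\O_h$. Define the statistic
\[
\tilde\y=\one[g=h,\ \tilde\tau_{h-1}=\tau,\ \tilde a_h=a,\ \tilde o_{h+1}=o']\ \e_{\tilde o_h}.
\]
We introduce two new kinds of blocks. In both, rows are indexed by $(\tau,a,o')\in\cT_{h-1}\times\cA\times\cO$.
\begin{itemize}
\item For each $h$ there is a \emph{column block}. The row has history $\tau$, and
\[
\y=\tilde\y,\qquad\z=\uu/(HA),\qquad v=\|\uu\|_1/(HA).
\]
\item For each $(h,o,t)\in[H]\times\cO\times\cL$ there is an \emph{emission block}. The row has history $(\tau,o,a)$, and
\begin{gather*}
\y=\pi(\tau,o,a)\,\big(\one[(\tau_h,o_{h+1})=(\tau,o,a,o')],\ \sqrt t\,\tilde\y\big),\\
\z=\Big(\uu_o,\ \frac{\sqrt t}{HA}\uu\Big),\qquad v=\uu_o+\frac t{HA}\|\uu\|_1 .
\end{gather*}
\end{itemize}
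Property (B1) follows from the definitions, and (B3) follows from~\eqref{eq:Z}. For (B2), each of the two episodes makes at most one row nonzero, and the two episodes use disjoint coordinates.

Let $\cC$ be the emission blocks, and let $\cC_0$ consist of the pair and column blocks. Then $|\cC_0|=2H$ and $d=SHO|\cL|$. So~\eqref{eq:Delta} holds again, and the bound in Lemma~\ref{lem:fine}(b) is at most $12H\eta$. The initial term is bounded as in Appendix~\ref{app:main}.

\paragraph{Splitting the residual.}
Let $\J_h=\O_h\O_h^\dagger$ be the orthogonal projection onto the column space of $\O_h$. Then $\J_h\e_o=(\O_h^\dagger)\trans\O_h(o|\cdot)$. Substituting $\q(\tau,o,a)=\mat Z_a\trans(\I-\J_h)\e_o+\mat Z_a\trans\J_h\e_o$ into~\eqref{eq:res} gives
\begin{equation}\label{eq:split}
\|\rr(\tau,o,a)\|_1\le\Lambda\sum_{o'}\big|\e_o\trans(\I-\J_h)\uu(\tau,a,o')\big|+\big\|\mat E_a\,\O_h(o|\cdot)\big\|_1,
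\end{equation}
where
\[
\mat E_a=\mat G_a-\T_h(a)\diag(\O_h^\dagger\q(\tau)),\qquad\mat G_a=\O_{h+1}^\dagger\mat Z_a\trans(\O_h^\dagger)\trans .
\]
Both $(\I-\J_h)\uu$ and $\mat E_a$ are linear in $Q$. By~\eqref{eq:Z}, both vanish at $Q=P_\theta$. We apply~\eqref{eq:split} to $\bar Q$ and treat its two terms separately.

\paragraph{The second term.}
For any map $o\mapsto a(o)$, and arbitrary values of $\mat Z_a$ and $\q(\tau)$,
\begin{align*}
\sum_o\|\mat E_{a(o)}\O_h(o|\cdot)\|_1\le\sum_s\max_a\|\mat E_a\e_s\|_1
&\le S\Big(\sum_a\|\mat G_a\|_F^2\Big)^{1/2}+\|\O_h^\dagger\q(\tau)\|_1\\
&\le\frac{\sqrt2\,SHA}{\alpha^2}\|\z\|,
\end{align*}
where $\z$ is the vector of the pair row $\tau$. We use this for each $Q_k$. By Fact~\ref{fact:proj} and~\eqref{eq:cs}, with $n_i=1$ on pair rows and $n_i=0$ on column rows, round $k$ contributes $\lesssim SHA\alpha^{-2}\sqrt{W_k}$. By Lemma~\ref{lem:coarse}, the second term contributes
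\begin{equation}\label{eq:core}
\lesssim H^2S^2A\,\alpha^{-2}\sqrt{\iota/K}
\end{equation}
to $\E\dist(\bar Q,P_\theta)$.

\paragraph{The admissible subfamily.}
We have $\sum_o\|\J_h\e_o\|\le\sum_o\|\O_h(o|\cdot)\|_1/\alpha=S/\alpha$. Call $o$ \emph{light} at step $h$ if $\|\J_h\e_o\|\le\alpha/(HSA)$, and \emph{heavy} otherwise. Each step has at most $HS^2A/\alpha^2$ heavy observations.

For light $o$, let $t_{h,o}$ be the least element of $\cL$ that is at least $\max\{H^2A^2\|\J_h\e_o\|^2,\,HA/O\}$. This maximum lies in $[1/O,1]$, and
\[
\sum_{o\text{ light}}\frac{t_{h,o}}{HA}\le2\Big(HA\cdot\frac\alpha{HSA}\cdot\frac S\alpha+1\Big)=4 .
\]
Let $\cC(\theta)$ consist of the blocks $(h,o,t_{h,o})$ with $o$ light. Since $\sum_{o'}\uu_o=Q(\tau,o)$ and $\sum_{o'}\|\uu\|_1=Q(\tau)$, the first inequality in~\eqref{eq:adm} holds.

For the second inequality, let $\uu'$ denote the vector of $Q'$. The terms $|\uu_o-\uu'_o|$ contribute at most $\dist(Q,Q')$ per step. For each fixed $o$, the sum $\sum_{\tau,a,o'}\pi(\tau,o,a)\|\uu-\uu'\|_1$ is also at most $\dist(Q,Q')$. Indeed, it is the $\ell_1$ distance between the laws of $(\tau_h,o_{h+1})$ under the policy that follows $\pi$ before step $h$ and then plays $a_\pi(\tau_{h-1},o)$ regardless of $o_h$. Thus $\cC(\theta)$ is admissible.

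\paragraph{The first term: light observations in regular rounds.}
In a selected block, with $\z=(z',\z'')$,
\[
\e_o\trans(\I-\J_h)\uu=z'-\frac{HA}{\sqrt{t_{h,o}}}(\J_h\e_o)\trans\z'' .
\]
The right side is a linear functional of norm at most $\sqrt2$ that vanishes on the true rows. By Fact~\ref{fact:proj} and Lemma~\ref{lem:fine}(a), these terms contribute $\lesssim\Lambda\Delta$.

\paragraph{The first term: the remaining cases.}
Fix $k$ and $\pi$. For a row $i=(\tau,a,o')$ of the column block $c$ of step $h$, let $\cU_i$ be the set of $o$ such that $\pi(\tau,o,a)=1$ and one of the following holds: $o$ is heavy, or $o$ is light and row $(\tau,a,o')$ of its selected block is irregular in round $k$. By Cauchy--Schwarz and Fact~\ref{fact:proj},
\[
\sum_{o\in\cU_i}|\e_o\trans(\I-\J_h)\uu_k|\le HA\sqrt{|\cU_i|}\,\|\Pi_c^\perp\z_{k,i}\| .
\]
Every selected emission row has $v\ge\|\uu_k\|_1/O$. Also, for given $\tau$, each heavy $o$ is paired with just one action. Summing over all column rows and using Lemma~\ref{lem:fine}(b),
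\[
\sum_i\pi(i)\,|\cU_i|\,v_{k,i}\le\frac1{HA}\Big(12HO\eta+H\cdot\frac{HS^2A}{\alpha^2}\Big).
\]
By~\eqref{eq:cs} and Lemma~\ref{lem:coarse}, these terms contribute
\begin{equation}\label{eq:rest}
\lesssim\Lambda H^2S\sqrt{A\,\big(O\eta+HS^2A/\alpha^2\big)\,\iota/K}.
\end{equation}

\paragraph{Summing up.}
Adding the initial term, $\Lambda\Delta$, \eqref{eq:core} and~\eqref{eq:rest} gives
\[
\big(\E\dist(\bar Q,P_\theta)\big)^2\lesssim\frac{\iota^2H^3S^2}{\alpha^2K}\Big(D+\frac{HS^2A^2}{\alpha^2}+HSA\eta\,O+\frac{H^2S^3A^2}{\alpha^2}\Big)\lesssim\frac{\iota^2H^3S^2D\,(1+HSA\eta)}{\alpha^2K}.
\]
By~\eqref{eq:K}, the pair $(\cC,\cC_0)$ has cost $D$ when $C_0$ is large. Lemma~\ref{lem:reduce} completes the proof. \qed

\section{Auxiliary Results}\label{app:aux}

\subsection{Existence of designs}

\begin{lemma}\label{lem:design}
A $B$-design exists for every finite family $\cC$, process $Q$ and $B\in(0,\infty]$.
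\end{lemma}

\begin{proof}
There are finitely many policies and rows, so the pairs $(\rho,\omega)$ form a compact convex set. The leverages $\ell_i$ are continuous on it because $\lambda\ge1/K$. Map $(\rho,\omega)$ to the set of pairs $(\rho',\omega')$ such that $\omega'_i=\min\{1,B/\ell_i\}$ and $\rho'$ maximizes $\sum_{c,i}\rho'(i)v_i\min\{\ell_i,B\}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At a fixed point, $\min\{\ell_i,B\}=\omega_i\ell_i$. So the left side of~\eqref{eq:design} equals
\[
\sum_c\sum_{i\in c}\rho(i)v_i\omega_i\ell_i=\sum_c\tr\big(\V_c^{-1}(\V_c-\lambda\I)\big)\le\sum_c\Big(S+\frac{\tail(\Sigma_c)}\lambda\Big)\le2d .
\]
For the first inequality, each eigenvalue $\mu$ of $\V_c-\lambda\I$ contributes $\mu/(\lambda+\mu)\le\min\{1,\mu/\lambda\}$, and $0\preceq\V_c-\lambda\I\preceq\Sigma_c$.
\end{proof}

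\subsection{Comparing conditional means in two filtrations}

\begin{lemma}\label{lem:conc}
Let $\f_k$ be $\cF_k$-measurable random vectors with $\|\f_k\|\le b$, where $b>0$ is a constant. For every $\xi\ge1$, with probability at least $1-4e^{-\xi}$,
\[
\Big\|\sum_{k=1}^K\big(\E[\f_k|\cF_{k-1}]-\E[\f_k|\cF^\theta_{k-1}]\big)\Big\|\le16b\xi+\frac8b\sum_{k=1}^K\E[\|\f_k\|^2|\cF_{k-1}].
\]
\end{lemma}

\begin{proof}
We use the following consequence of Markov's inequality. If $X_k$ is adapted, $a_k$ is predictable and the conditional mean of $e^{X_k}$ is at most $e^{a_k}$, then $\sum_kX_k\le\sum_ka_k+\xi$ with probability at least $1-e^{-\xi}$.

Fix either filtration and write $\E_k$ for expectation given its past. Put $\mathbf d_k=\f_k-\E_k\f_k$ and $\mathbf m_k=\sum_{j\le k}\mathbf d_j$. The function $\psi(\x)=\sqrt{b^2+\|\x\|^2}$ has $\|\nabla\psi\|\le1$ and $\nabla^2\psi\preceq\I/b$. Therefore $\|\mathbf m_K\|\le b+4b\sum_kX_k$, where
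\[
X_k=\frac1{4b}\Big(\nabla\psi(\mathbf m_{k-1})\trans\mathbf d_k+\frac{\|\mathbf d_k\|^2}{2b}\Big).
\]
We have $|X_k|\le\|\mathbf d_k\|/(2b)\le1$, so $\log\E_ke^{X_k}\le\E_kX_k+\E_kX_k^2\le\frac3{8b^2}\E_k\|\f_k\|^2$. Thus, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:mart}
\|\mathbf m_K\|\le b+4b\xi+\frac3{2b}\sum_k\E_k\|\f_k\|^2 .
\end{equation}

Now let $U_k=\|\f_k\|^2/b^2\in[0,1]$. In either filtration, $\log\E_ke^{U_k}\le2\E_kU_k$ and $\log\E_ke^{-U_k}\le-\frac12\E_kU_k$. Use the first bound in $(\cF_k)$ and the second in $(\cF^\theta_k)$. With probability at least $1-2e^{-\xi}$,
\[
\sum_k\E[U_k|\cF^\theta_{k-1}]\le2\sum_kU_k+2\xi\le4\sum_k\E[U_k|\cF_{k-1}]+4\xi .
\]
The vector in the statement is the difference of the two martingales $\mathbf m_K$. Add~\eqref{eq:mart} for the two filtrations and substitute the last display.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

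\paragraph{Removing the prior.}
Let $\Theta$ be a finite set of POMDPs that satisfy Assumption~\ref{as:main} and have diameter at most $\eta$. Consider the following zero-sum game. Nature chooses $\theta\in\Theta$. The learner chooses a deterministic rule that plays $4K_D(\eta)$ episodes and outputs some $\hat\theta\in\Theta$. The loss is $\E\dist(P_{\hat\theta},P_\theta)$. Both players have finitely many strategies.

Against any prior, the learner can run Algorithm~\ref{alg:fd} and output the element of $\Theta$ nearest to $\bar Q$. This is a mixture of deterministic rules, and by the triangle inequality its loss is at most $\eta/16$. By the minimax theorem, one randomized rule has loss at most $\eta/16$ for every $\theta\in\Theta$. It can be found without data by solving a finite linear program. By Markov's inequality, its output is within $\eta/4$ of $\theta$ with probability at least $3/4$.

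\paragraph{Halving the diameter.}
Run this rule $R$ times independently. Keep the elements of $\Theta$ that are within $\eta/4$ of more than half of the outputs. Any two survivors are within $\eta/4$ of a common output, so the new set has diameter at most $\eta/2$. If $\theta\in\Theta$, then by Hoeffding's inequality $\theta$ survives with probability at least $1-e^{-R/8}$.

\paragraph{The full algorithm.}
Let $\eta_j=2^{1-j}$, and let $J$ be the least index with $\eta_J\le\eps/(2H)$. Put $R=\lceil8\log(2J/\delta)\rceil$ and $N=4R\sum_{j=0}^{J-1}K_D(\eta_j)$. By~\eqref{eq:K}, $N$ satisfies the bound in the lemma.

The functions $P_\theta$ form a bounded subset of a finite-dimensional space. So the POMDPs satisfying Assumption~\ref{as:main} contain a finite net $\Theta_0$ of radius $\min\{\delta/N,\eps/(2H)\}$. Note that $N$ does not depend on the size of this net. Starting from $\Theta_0$, apply the halving step with $\eta_0,\dots,\eta_{J-1}$ and return any survivor. If the set becomes empty, return an arbitrary POMDP.

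Let $\theta'\in\Theta_0$ be nearest to the true $\theta$. If the data came from $\theta'$, the output would be within $\eps/(2H)$ of $\theta'$ with probability at least $1-\delta/2$. Coupling episode by episode, the laws of the whole run under $\theta$ and $\theta'$ differ by at most $\frac N2\dist(P_\theta,P_{\theta'})\le\delta/2$ in total variation. So under $\theta$, with probability at least $1-\delta$, the output $\hat\theta$ satisfies $\dist(P_{\hat\theta},P_\theta)\le\eps/H$. The value of every policy is then correct to within $\eps/2$, and an optimal policy of $\hat\theta$ is $\eps$-optimal for $\theta$. \qed

\end{document}
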